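\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title[Large deviations near the unit circle]{Large deviations for the roots of Kac polynomials in a thin annulus around the unit circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60F10, 30C15; Secondary 60G55, 11K38}
\keywords{Hole probability; Overcrowding; Small ball probability; Zeros of random polynomials}

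\begin{abstract}
Let $W_n(z)=\sum_{j=0}^{n-1}\xi_jz^j$ have independent, identically distributed, real, centered, non-degenerate coefficients. We study the number of its roots in the annulus $||z|-1|\le\delta/n$ when first $n\to\infty$ and then $\delta\to0$. For every sub-Gaussian law, discrete laws included, both tails of the number of conjugate pairs of such roots have the large deviations of a Poisson variable with mean $\delta n/6$, and the annulus is free of roots with probability $\exp(-(1+o(1))\delta n/6)$. The last formula fails for every centered law that is not sub-Gaussian. The proof rests on a count of the exponential sums with a linear number of frequencies that stay close to a lattice.
\end{abstract}
\maketitle

\section{Introduction}

The $z$-transform of a finite signal is a polynomial, and computing the phase of the signal becomes delicate when this polynomial has roots near the unit circle \cite{DS}. With this motivation, Barrera and Manrique \cite{BM} asked which annuli of width at most $O(1/n)$ are free of roots of a random polynomial, and found one that is free with high probability. We consider annuli of width $\delta/n$, which normally hold a positive fraction of the roots. For small $\delta$ we compute the exponential cost of emptying, depleting or overcrowding them.

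Let $\xi,\xi_0,\xi_1,\dots$ be independent and identically distributed (iid) non-degenerate real random variables, and let $W_n(z)=\sum_{j=0}^{n-1}\xi_jz^j$ be the Kac polynomial. Write $R_n(\delta)$ for the number of its roots, with multiplicity, in $\{||z|-1|\le\delta/n\}$. We set $R_n(\delta)=\infty$ if $W_n\equiv0$.

Shepp and Vanderbei \cite{SV} computed $\lim_n\E R_n(\delta)/n$ for Gaussian coefficients, and Ibragimov and Zeitouni \cite{IZ} did so for general laws. Under zero mean and finite variance the limit is asymptotic to $\delta/3$ as $\delta\to0$. For almost sure versions see Kawada \cite{Kaw}.

Shepp and Vanderbei conjectured that the nearest roots lie at distance of order $n^{-2}$ from the circle and form a Poisson process. Konyagin and Schlag \cite{KS} proved the lower bound on this distance for Gaussian and Rademacher coefficients, and \cite{BM} treats finite variance with a logarithmic loss. Michelen and Sahasrabudhe \cite{MS} proved the conjecture in the Gaussian case. Cook, Nguyen, Yakir and Zeitouni \cite{CNYZ}, using \cite{CN}, extended it to centered sub-Gaussian laws. Thus, for fixed $t>0$,
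\begin{equation}\label{poisson}
R_n(t/n)/2\ \text{ converges in law to a Poisson variable with mean } t/6 .
\end{equation}
These proofs examine $W_n$ at a bounded number of points. When $t=\delta n$, one has to control it simultaneously at a number of points proportional to $n$.

For $\pm1$ coefficients it is not even obvious that $R_n(\delta)=0$ is possible. It follows, by Bernstein's inequality, from the existence of flat Littlewood polynomials, proved by Balister, Bollob\'as, Morris, Sahasrabudhe and Tiba \cite{BBMST} and sharpened in \cite{OA}. Those constructions are highly structured.

Our main result says that \eqref{poisson} predicts the correct exponential rates at $t=\delta n$, and identifies the laws for which it does. Here and below, $o(1)$ is a quantity $f(\delta,n)$ with $\lim_{\delta\to0}\limsup_{n\to\infty}|f(\delta,n)|=0$.

\begin{theorem}\label{main}
Let $\xi$ be real and non-degenerate with $\E\xi=0$. Put $\mu=\delta n/6$ and $I(x)=x\log x-x+1$.
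\begin{enumerate}
\item If $\xi$ is sub-Gaussian, then for fixed $x$
\begin{align*}
\log\PP(R_n(\delta)\le 2x\mu)&=-(I(x)+o(1))\mu\qquad(0<x<1),\\
\log\PP(R_n(\delta)\ge 2x\mu)&=-(I(x)+o(1))\mu\qquad(x>1).
\end{align*}
\item If $\xi$ is sub-Gaussian, then $\log\PP(R_n(\delta)=0)=-(1+o(1))\mu$.
\item If $\xi$ is not sub-Gaussian, then $\limsup_n n^{-1}\log\PP(R_n(\delta)=0)=0$ for every $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
~
\begin{enumerate}
\item No density or symmetry is assumed. In particular, the number of $\pm1$ polynomials of length $n$ with no root in the annulus is $2^ne^{-(1+o(1))\delta n/6}$.
\item Since $I(x)/x\to\infty$, for centered sub-Gaussian $\xi$ and any $K$, the probability of having at least $\epsilon n$ roots on the unit circle is at most $e^{-K\epsilon n}$ for small $\epsilon$ and large $n$.
\item The order of the limits is part of the statement. We do not determine the rates for fixed $\delta$.
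\end{enumerate}
\end{remark}

Section \ref{outline} sets up the proof and reduces the sub-Gaussian case to four lemmas. They are proved in Section \ref{proof}, together with part (3). Appendix \ref{arith} contains the arithmetic estimates and Appendix \ref{disc} the tools from discrepancy theory.

\section{Outline of the proof}\label{outline}

A root near the circle appears when the imaginary part of the centered polynomial is very small at a zero of its real part, as in \cite{MS}. We condition on the real part and attach to each of its zeros a weight that rewards or penalizes this event. A small smooth correction removes all the low frequencies of the weight. The main estimate shows that the corrected weights are almost uncorrelated up to order $\delta n$. The corrections are concentrated, and their sum produces the Poisson exponent. Two further steps rule out overcrowding by degenerate roots and, for part (2), remove the last few roots.

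\subsection*{Conventions}
Until Section \ref{heavy}, $\xi$ is sub-Gaussian with variance one. Fix
\[
i_0=1000,\qquad\theta=i_0^{-3},\qquad\gamma=\theta(4i_0)^{-i_0^2}/21,\qquad\beta=1/J,
\]
where $J$ is a sufficiently large absolute integer. Then take an accuracy $\eta>0$ small, then $\delta$ small, and finally $n$ large. Constants $C$ may depend on the law of $\xi$ and on the parameters fixed before $\delta$. We write $X\lesssim Y$ for $X\le\delta^{-O(\beta)}Y$. \emph{The constant in $O(\beta)$ is always absolute and independent of $\beta$.} Put
\[
M=\log^3(1/\delta),\qquad\Lambda=\delta^{-\beta^2},\qquad\kappa_0=\delta^{1/2-\gamma},\qquad\kappa_1=\delta^{C_*\beta},
\]
with $C_*$ an absolute constant chosen in Section \ref{irr}. Integer parts are omitted. A \emph{window} is an interval $[i,i+1]\cap[0,\pi m]$, $i\in\Z$. An \emph{$r$-chain} of a finite subset of $\R$ is a maximal subset with consecutive gaps at most $r$. A \emph{chain} is a $\Lambda$-chain.

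\subsection*{Real and imaginary parts}
Let $n=2m+1$ and index the coefficients by $-m\le j\le m$. (For $n=2m$, use the frequencies $\pm(j-\frac12)$, $1\le j\le m$. The only other change is noted in Section \ref{hole}.) With $z=e^{iw/m}$, the roots are those of
\[
F(w)=(2m)^{-1/2}\sum_j\xi_je^{ijw/m}=c(w)+is(w),
\]
where $c$ is a real cosine polynomial and $s$ a real sine polynomial. The upper half of the annulus becomes the strip $0\le\re w\le\pi m$, $|\operatorname{Im}w|\le\delta/2$, up to $O(1/n)$.

The \emph{environment} consists of $\xi_0$ and the unordered pairs $\{\xi_j,\xi_{-j}\}$. It determines $c$ and $d_j=|\xi_j-\xi_{-j}|/2$. Given the environment,
\[
s(x)=\langle e(x),d\eps\rangle,\qquad e(x)=\big(\sqrt{2/m}\,\sin(jx/m)\big)_{j=1}^m,\qquad d\eps=(d_j\eps_j)_{j=1}^m,
\]
with independent fair signs $\eps_j$. We write $\E_\eps$ for the conditional expectation. For $\pm1$ coefficients this is the splitting used in \cite{BBMST}.

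For a trigonometric polynomial $f$ with frequencies in $[-1,1]$ let
\[
N_f(x)=\sum_{t\in\pi\Z/2}\frac{|f(t)|^2}{1+(t-x)^2}.
\]
The sampling formula with a Schwartz kernel gives
\begin{equation}\label{growth}
\int_\R\frac{|f(t)|^2\,dt}{1+(t-x)^2}\le CN_f(x),\qquad|f(w)|\le CN_f(x)^{1/2}e^{3|w-x|}.
\end{equation}
Suppose that $N_f(x)\le CM^2$ and $|f^{(i)}(x)|\ge\delta$ for some $i\le i_0$. Jensen's formula on a disc of radius $D\sqrt{\log(1/\delta)}$ shows that, for $D\ge1$,
\begin{equation}\label{jensen}
f\text{ has at most }CD\log(1/\delta)/\log\log(1/\delta)\text{ zeros within distance $D$ of }x.
\end{equation}

\subsection*{Signals}
A \emph{signal of order $k$} is a vector $y\in\R^m$ given in the form
\[
y_j=m^{-1/2}\re\sum_{p}(u_p+v_pj/m)e^{ijx_p/m},\qquad|u_p|,|v_p|\le\delta^{-2},
\]
with at most $k$ points $x_p\in[\Lambda,\pi m-\Lambda]$, at most $10\Lambda$ of them in any window. We write $|y|$ for the Euclidean norm. Choose $d_0>0$ such that each of $\xi$, $-\xi$, $d_1$ lies in $[d_0,1/d_0]$ with positive probability, and put
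\[
\|y\|_I^2=\sum_{j\in I}\E\big[\dist(d_1y_j,\pi\Z)^2\1_{d_0\le d_1\le1/d_0}\big],\qquad\|y\|=\|y\|_{\{1,\dots,m\}}.
\]
Signals with $\|y\|$ small are the obstruction that the least common denominator measures in \cite{RV,BM}. We cannot exclude them, so we count them.

Lemma \ref{good} provides a fixed partition $I_0,\dots,I_J$ of $\{1,\dots,m\}$. Given $k_1\in\{\delta^{1+\beta}m,\delta^{30}m\}$, an environment is \emph{good} if:
\begin{enumerate}
\item[(G1)] $\|y\|^2\lesssim k+\sum_{j\in I_i}\dist(d_jy_j,\pi\Z)^2$ for all $i$ and all signals of order $k\ge k_1$;
\item[(G2)] $\sum_j\xi_j^2\1_{|\xi_j|>M}\le\delta^{1/2}m$, and $|\sum_j(d_j^2\1_{d_j\le M}-\frac12)(j/m)^re^{ijx}|\le\delta^{1/10}m$ for $r=0,1,2$ and all $x\in\R$.
\end{enumerate}

\subsection*{Sites and weights}
\begin{definition}\label{sites}
Let $c^0$ be a real cosine polynomial with the frequencies of $c$ and $\int_0^{\pi m}|c-c^0|^2\le\delta^{100}m$. A \emph{system of sites} is a set of points $x_p\in[\Lambda,\pi m-\Lambda]$, at most $\Lambda$ per window, with $N_{c^0}(x_p)\le3M^2$, together with numbers $\omega_p,\sigma_p$ such that $\sum_p\omega_p/\sigma_p\le\Lambda\delta m/\kappa_1^2$. Each site is of one of two kinds.
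\begin{enumerate}
\item \emph{Simple}: $c^0(x_p)=0$, $\kappa_p:=|(c^0)'(x_p)|\ge\kappa_0$, $\sigma_p=\min(1,\kappa_p)$ and $\omega_p=\delta/\sigma_p$.
\item \emph{Degenerate}: $x_p$ is within $\delta^{10\theta}$ of a complex zero $\zeta_p$ of $c^0$ that is not a simple site, $\delta^\theta\le\omega_p\le\delta^{20\gamma}$ and $\sigma_p=\omega_p^{1/4}$.
\end{enumerate}
Each chain of the degenerate sites must have at most $i_0$ points, and within it $\prod_{q\ne p}\min(1,|x_p-x_q|)\ge\sigma_p$.
\end{definition}

We work on a set $\cE$ of good environments, each with a system of sites, and with a factor $\Psi=\prod_{i=0}^J\Psi_i$, where $\Psi_i\in[0,1]$ is a function of $(d_j\eps_j)_{j\in I_i}$. There are two regimes.
\begin{enumerate}
\item[(I)] $k_1=\delta^{1+\beta}m$, $\Psi=1$ and $c^0=c$. The sites are the zeros of $c$ in $[\Lambda,\pi m-\Lambda]$ with $|c'|\ge\kappa_1$ and $N_c\le M^2$. They form a system by \eqref{jensen}.
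\item[(II)] $k_1=\delta^{30}m$ and $|\xi|\le M$. The other choices are made in Section \ref{hole}.
\end{enumerate}

Put $w_p(s')=\delta(\kappa_p^2+s'^2+\kappa_1^3)/(2\kappa_p)$ at simple sites and $w_p=\omega_p$ at degenerate ones. At a zero $x_p$ of $c$, the linearization of $F$ has its root at distance $|s|\kappa_p/(\kappa_p^2+s'^2)$ from the real axis. So our proxy for the number of roots is
\[
Y_\alpha=\#\{p:|s(x_p)|\le\alpha w_p(s'(x_p)),\ |s'(x_p)|\le\alpha M^2\},\qquad\tfrac12\le\alpha\le3.
\]
Take a smooth $\chi$ with $\1_{[-1,1]}\le\chi\le\1_{[-1-\eta,1+\eta]}$ and set
\[
\psi_p(s,s')=\chi\big(s/(\alpha w_p(s'))\big)\chi\big(s'/(\alpha M^2)\big).
\]
It is supported in $|s|\lesssim\omega_p$, and $|\partial_s^i\partial_{s'}^j\psi_p|\le C_{ij}(V/\omega_p)^iV^j$ for some $V\lesssim1$.

Let $B=\delta^{-O(\beta)}$ be the threshold chosen in Section \ref{four}. Let $K_p$ be a smooth Fourier multiplier in the variable $s$, equal to $1$ for $|u|\le B/\sigma_p$ and to $0$ for $|u|\ge2B/\sigma_p$. The map $f\mapsto K_p(\psi_pf)$ has norm $\lesssim\omega_p/\sigma_p\le\delta^{2\gamma}$ on $L^\infty$. Hence, for fixed $t\ge-1$, the equation $q_p=-tK_p(\psi_p(1+q_p))$ has a solution. Differentiating it gives
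\begin{equation}\label{qbound}
|\partial_s^i\partial_{s'}^jq_p|\lesssim(\omega_p/\sigma_p)\,\sigma_p^{-i}(1+|s|/\sigma_p)^{-2}\qquad(i+j\le2),
\end{equation}
and shows that $q_p$ also satisfies the derivative bounds of $\psi_p$. The function
\begin{equation}\label{highpass}
(1+t\psi_p)(1+q_p)-1=t(1-K_p)(\psi_p(1+q_p))
\end{equation}
has no frequencies $|u|<B/\sigma_p$. Cutting off its high frequencies smoothly, we obtain a real function $H_p(s,s')=\iint\widehat H_p(u,v)e^{i(us+vs')}\,du\,dv$ such that
\begin{equation}\label{weight}
\begin{gathered}
|1+H_p-(1+t\psi_p)(1+q_p)|\le\delta^{100},\qquad\textstyle\int|\widehat H_p(u,v)|\,dv\lesssim\omega_p,\\
\operatorname{supp}\widehat H_p\subset\{B/\sigma_p\le|u|\le\Lambda V/\omega_p,\ |v|\le\Lambda V\}.
\end{gathered}
\end{equation}
From now on $\psi_p,q_p,H_p$ are evaluated at $(s(x_p),s'(x_p))$.

\begin{lemma}\label{A}
In both regimes, if $k_1\le k\lesssim\delta m$, then
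\[
\E\Big[\1_\cE\sup_{y_1}\sum_{|S|=k}\Big|\E_\eps\Psi e^{i\langle y_1,d\eps\rangle}\prod_{p\in S}H_p\Big|\Big]\le\delta^{\gamma k/200}.
\]
Here $S$ runs over sets of sites, and $y_1$ over signals of order $\delta^2m$ with $\Lambda$-separated points and $|y_1|^2\le\delta^2m$.
\end{lemma}

\begin{lemma}\label{B}
In regime (I), for $\frac12<\alpha<2$, we have $\log\PP(Y_\alpha\le x\alpha\mu)=-(I(x)+o(1))\alpha\mu$ if $0<x<1$. The same formula holds for $\PP(Y_\alpha\ge x\alpha\mu)$ if $x>1$.
\end{lemma}

\begin{lemma}\label{C}
In regime (I), for every fixed $K$, with probability at least $1-e^{-K\delta m}$,
\[
Y_{1-\eta}-\eta\mu\le R_n(\delta)/2\le Y_{1+\eta}+\eta\mu .
\]
\end{lemma}

\begin{lemma}\label{D}
We have $\PP(R_n(\delta)=0)\ge e^{-(1+o(1))\mu}$.
\end{lemma}

Lemmas \ref{B} and \ref{C} give part (1) of Theorem \ref{main}, on letting $\eta\to0$. Letting $x\to0$ gives the upper bound in part (2), and Lemma \ref{D} is the lower bound.

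\section{Proof of Theorem \ref{main}}\label{proof}

The terms \emph{resonant}, \emph{data} and \emph{class}, and the norm $|\cdot|_\ell$, are defined in Appendix \ref{arith}, which can be read now.

\subsection{Estimates on the Fourier expansion}\label{four}

\begin{lemma}\label{cond}
Let $S$ be a set of $k$ sites, and consider $u\in\R^S$ with $B/\sigma_p\le|u_p|\le\Lambda V/\omega_p$.
\begin{enumerate}
\item If $S$ is a single chain and $k\le J$, then $|\sum u_pe(x_p)|_m\ge B/\Lambda$.
\item For any $y$, the set of $u$ with $|\sum u_pe(x_p)-y|^2\lesssim k$ has volume at most $\delta^{-O(\beta)k}\prod\sigma_p^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tilde e_p=e(x_p)$ at simple sites and $\tilde e_p=\re e(\zeta_p)$ at degenerate ones. By \eqref{sieve}, $|\sum u_p(\tilde e_p-e(x_p))|^2\le k$. For a simple site $p$, the function
\[
\frac{c^0(x)}{2m}\Big(\cot\frac{x-x_p}{2m}+\cot\frac{x+x_p}{2m}\Big)
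\]
is a sine polynomial $\langle a,e(x)\rangle$. By Parseval and \eqref{growth}, $|a|\le CM$. Moreover $|\langle a,\tilde e_p\rangle|=\kappa_p$, and $\langle a,\tilde e_q\rangle=0$ for $q\ne p$. So $\tilde e_p$ is at distance at least $\sigma_p/(CM)$ from the span of all the other $\tilde e_q$.

For sums over degenerate sites only, with arbitrary real $u_p$, estimates \eqref{sieve}--\eqref{vdm} give $|\sum u_p\tilde e_p|^2\ge C^{-1}\sum\sigma_p^2u_p^2$. These two facts and \eqref{turan} prove (1). Listing the degenerate sites first, they also show that the Gram determinant of the $\tilde e_p$ is at least $\prod(\sigma_p/CM)^2$. This proves (2).
\end{proof}

\begin{proof}[Proof of Lemma \ref{A}]
Give the configurations $(S,u,v)$ the measure $\prod_{p\in S}|\widehat H_p|\,du_p\,dv_p$, and put $y=\sum_{p\in S}(u_pe(x_p)+v_pe'(x_p))$. We must integrate $|\E_\eps\Psi e^{i\langle y+y_1,d\eps\rangle}|$. The total mass is at most $\delta^{-31k}$. So it suffices to bound the mass of the set where the integrand exceeds $\delta^{32k}$. Call $k$ \emph{small} if $k\le\delta^{1+\gamma/2}m$. For small $k$ the bound will hold for each environment and each $y_1$, so we absorb the character of $y_1$ into the $\Psi_i$ and take $y_1=0$. Only $|\Psi_i|\le1$ is used.

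\emph{Step 1: reduction to resonant signals.} The integrand factors over the parts $I_i$. Hence for some $i\ge1$ the $i$th factor exceeds $a=\delta^{32\beta k}$. Consider all signals of order $2k$, with at most $2\Lambda$ points per window, whose $i$th factor exceeds $a$. Choose a maximal family whose characters, restricted to $I_i$, have pairwise inner products at most $a^2/2$ in modulus. Its size $N$ satisfies $Na^2\le1+Na^2/2$ by the Hal\'asz--Montgomery form of Bessel's inequality. So $N\le\delta^{-O(\beta)k}$.

By maximality, some member $y_0$ has $\prod_{j\in I_i}|\cos(d_j(y+y_1-y_0)_j)|>a^2/2$. Then (G1) gives $\|y-y_0\|^2\lesssim k$. By Remark \ref{fubini}, at a cost $\delta^{-O(\beta)k}$, we may restrict $y$ to one resonant family. If $k$ is not small, this family does not depend on the coefficients indexed by $\pm I_0$.

Apply Lemma \ref{cover} to all configurations of the above shape in this family, whether or not their points are sites. Within a class, the vectors $\sum u_pe(x_p)$ differ by at most $\sqrt{\lambda k}$, where $\lambda\lesssim1$ does not depend on $B$. We choose $B^2=\delta^{-\beta}\Lambda^2\lambda$.

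\emph{Step 2: the mass of a class.} Fix a member of the class, with set of points $S^0$. For any other member $S$ consisting of sites, \eqref{orth} and Lemma \ref{cond}(1) show that at most $\beta k$ chains of $S$ have at most $J$ points and lie farther than $\Lambda$ from $S^0$. At most $\beta k$ chains have more than $J$ points. So $S$ is reached by steps of length at most $\Lambda$ from $S^0$ and from $2\beta k$ freely chosen sites. This leaves $\delta^{-O(\beta)k}$ possible sets $S$.

By Lemma \ref{cond}(2) and \eqref{weight}, each $S$ carries mass at most $\delta^{-O(\beta)k}\prod\omega_p/\sigma_p$. Since $U_p\lesssim1/\omega_p$, both kinds of sites satisfy
\[
\omega_p/\sigma_p\lesssim g_p:=\min\big(\delta^{2\gamma},1/(\delta U_p^2)\big).
\]
The $u_p$ are real, so for given $(U_p)$ there are at most $\delta^{-O(\beta)k}\prod L_p^2$ classes, where $L_p^2=\max(1,U_p^2k/m)$. There are at most $M^k$ sequences $(U_p)$. Thus the mass is at most
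\begin{equation}\label{mass}
\delta^{-O(\beta)k}\max_{(U_p)}\prod_pL_p^2g_p,\qquad\text{where }L_p^2g_p\le\max\big(\delta^{2\gamma},k/(\delta m)\big).
\end{equation}
This settles small $k$.

\emph{Step 3: the remaining $k$.} Now $L_p^2g_p\lesssim1$, and we need a further gain. Call a point \emph{large} if $U_p>\delta^{-1/2-\gamma/2}$, in which case $L_p\ge\delta^{-\gamma/4}$. Call it \emph{isolated} if it forms a chain by itself. We split the configurations into three cases.

(a) At least $k/20$ points are not large. Each of them has $L_p^2g_p\lesssim\delta^\gamma$, so \eqref{mass} gains a factor $\delta^{\gamma k/20}$.

(b) Case (a) fails, and fewer than $3k/4$ points are large and isolated. Then $k/5$ large points have an adjacent point within $\Lambda$, and for at least $k/10$ of them such a neighbor is large. This gives $k/30$ disjoint pairs of adjacent large points within $\Lambda$ of each other, whose indices can be chosen in at most $2^k$ ways. In each pair let $p$ be the point with the longer $x$-interval in the data. Given the other interval and the system of sites, the interval of $p$ has at most $C\Lambda^2$ possibilities. This saves a factor $L_p$ per pair in the number of data, so the gain is $\delta^{\gamma k/120}$.

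(c) At least $3k/4$ points are large and isolated. Condition on the coefficients outside $\pm I_0$, and in each class fix a configuration $S^0$ of this kind. Suppose that the class also contains such a configuration $S$ made of sites. By \eqref{orth}, all but $o(k)$ of the large isolated points of $S^0$ have a point of $S$ within $\Lambda/4$. These points of $S$ are distinct, so at least $(\frac12-o(1))k$ of them are isolated. By \eqref{orth} and \eqref{vdm}, all but $o(k)$ of the resulting pairs are within $\delta^{2/5}$ of each other. By Definition \ref{sites}, it follows that $|c|\le\delta^{1/3}$ at $k/3$ isolated points of $S^0$. By Lemma \ref{ball} this has conditional probability at most $\delta^{k/10}$, which is the gain in the expected mass.
\end{proof}

\subsection{Estimates on the generating function}

Choose $h_p\lesssim\omega_p/\sigma_p$, depending only on the environment, with $h_p\ge3\sup|q_p|+\delta^{99}$ for each fixed $t$ and $\alpha$. Choose $k_2=\delta^{1-O(\beta)}m$ with $k_2\ge\delta^{-2\beta}(\delta m+\sum h_p)$. Put $\cT=\{Y_3\le k_2/M\}$ and, for $\alpha\le2$,
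\[
Q(z)=\prod_p(1+zH_p),\qquad Z(z)=\E[\1_{\cE\cap\cT}\Psi Q(z)].
\]
Let $Q_<$ be the part of $Q$ of degree less than $k_2$.

\begin{lemma}\label{gen}
For $|z|\le6$, both $\E[\1_{\cE\setminus\cT}\Psi]$ and $\E[\1_\cE\Psi|\1_\cT Q(z)-Q_<(z)|]$ are at most $\exp(-\delta^{1-\beta}m)$. Moreover $|Q(z)|\le e^{k_2}$ on $\cT$, and $|Z(z)|\le\delta^{-Ck_1}$. If $Z(0)\ge e^{-k_1}$, every subinterval of $[0,1]$ of length $\delta^{60}$ contains a point with $|Z(z)|\ge e^{-Mk_1}$.
\end{lemma}

\begin{proof}
For the weights with $t=1$ and $\alpha=3$, the indicator counted by $Y_3$ is at most $H_p+h_p$. Expand $\prod(H_p+h_p)$, and use Lemma \ref{A} for $j\ge k_1$ and the trivial bound for $j<k_1$. For $k_2/(3M)\le k\le k_2$ this gives
\[
\E\Big[\1_\cE\Psi\binom{Y_3}{k}\Big]\le\delta^{-Ck_1}\sum_{j\le k}\delta^{\gamma j/200}\frac{(\delta^{2\beta}k_2)^{k-j}}{(k-j)!}\le\delta^{\beta k/2}.
\]
Off $\cT$ we have
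\[
1+|Q_<(z)|\le k_2e^{6\sum h_p}\sum_{k_2/(3M)\le k\le k_2}C^k\binom{Y_3}{k}.
\]
On $\cT$ we have $\sum|zH_p|\le k_2/10$, so $|Q|\le e^{k_2}$ and $|Q-Q_<|\le e^{-k_2}$. This proves the first claims, and Lemma \ref{A} then bounds $Z$.

The last claim follows from Cartan's estimate \cite[Lecture 11]{Le}: if $f$ is entire and $f(0)=1$, then $\log|f|\ge-\log(15e^3/r)\log\max_{|z|=2e}|f|$ in the unit disc, outside discs of total radius $r$.
\end{proof}

For a set of zeros with slopes $\kappa_p$, call $\pi^{-1/2}\delta\sum(\kappa_p^2+\frac16)/\kappa_p$ its \emph{intensity}. Let $\mu_*$ be the intensity of the simple sites with $\kappa_p\ge\delta^{\gamma/2}$.

\begin{lemma}\label{counter}
In both regimes, for each environment in $\cE$,
\[
\sum_pq_p=-t(\alpha+O(\eta))\mu_*+o(\mu)
\]
with conditional probability at least $1-\exp(-\delta^{1-\gamma/2}m)$.
\end{lemma}

\begin{proof}
In regime (I), delete from $s$ the terms with $d_j>M$. By (G2), \eqref{qbound} and the large sieve, this changes the sum by $\lesssim\delta^{5/4}m$. In regime (II) there are no such terms. By (G2), the pairs $(s(x_p),s'(x_p))$ are then uniformly close, as $n\to\infty$, to centered Gaussian pairs with covariance $\operatorname{diag}(\frac12,\frac16)+O(1/\Lambda)$. The Gaussian mean of \eqref{highpass} is $O(\delta^{100})$. Hence $\E_\eps q_p=-t(1+o(1))\E_\eps\psi_p+O(\delta^{100})$, and the sites counted in $\mu_*$ give the stated main term.

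At the other sites $\sigma_p\le\delta^{\gamma/2}$. There we majorize $|q_p|$ by $\delta^{-O(\beta)}(\omega_p/\sigma_p)/(1+\delta^{-\gamma}s(x_p)^2)$. These majorants have total mean $\lesssim\delta^{1+\gamma/2}m$.

Let $f(\eps)$ be the main sum or the sum of the majorants. If flipping $\eps_j$ changes $f$ by $\Delta_j$, then Taylor's formula, \eqref{qbound} and \eqref{sieve} give
\[
\sum_j\Delta_j^2\lesssim\delta^{-\gamma}\sum_p(\omega_p/\sigma_p)^2+\delta^{2-2\gamma}m\lesssim\delta^{1+\gamma}m .
\]
On the discrete cube, $\sum\Delta_j^2\le v$ implies $\PP(|f-\E f|>r)\le2e^{-r^2/v}$ \cite[Theorem 5.3]{BLM}. Take $r=\delta m/M$.
\end{proof}

We next record the typical behavior of $c$. Seen from two independent uniform points of $[0,\pi m]$, it converges as $n\to\infty$, jointly with $N_c$, to two independent copies of the stationary Gaussian process $G$ with covariance $\sin x/(2x)$. So averages over the windows of bounded, almost surely continuous functionals converge in probability. By Rice's formula, the zeros of $G$ in $[0,\pi m]$ have mean intensity
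\[
\pi m\cdot\pi^{-1}\delta\,\E\big[G'(0)^2+\tfrac16\big]=\delta m/3\sim\mu .
\]
Thus the following holds with probability tending to one.
\begin{enumerate}
\item[(T1)] The zeros with $|c'|\ge\kappa_0$, $N_c\le4M^2$ have intensity $(1+o(1))\mu$, and so do those with $|c'|\ge2\kappa_1$, $N_c\le M^2/4$. The former satisfy $\sum\min(1,|c'|)^{-2}\le Mm$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{B}]
By concentration of product measures, with probability $1-e^{-\delta^{1/2}m}$ the environment is within Hamming distance $C\delta^{1/4}m$ of one satisfying (T1) and (G2). Let $\tilde c$ be the cosine part of the latter. If our environment is good, then $\int_0^{\pi m}|c-\tilde c|^2\le\delta^{1/5}m$. So $N_{c-\tilde c}\le\delta^{1/10}$ outside $C\delta^{1/10}m$ windows, which carry intensity $\lesssim\delta^{11/10}m$. Elsewhere the relevant zeros persist, with slopes changed by a factor $1+o(1)$. Hence $\mu_*=(1+o(1))\mu$.

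Let $\cE$ be the set of these good environments. By Lemmas \ref{good} and \ref{gen}, $\cE\cap\cT$ fails with probability at most $C\exp(-\delta^{1-\beta}m)$. For $t>-1$ and $1-\delta^2\le z\le1$, \eqref{weight} gives
\[
Q(z)=\exp\Big(\sum q_p+o(\mu)\Big)\prod(1+t\psi_p).
\]
The event excluded in Lemma \ref{counter} is negligible, because $Q$ and $\prod(1+t\psi_p)$ are at most $e^{k_2}$ on $\cT$. The two bounds on $Z$ therefore yield
\[
\E\Big[\1_{\cE\cap\cT}\prod(1+t\psi_p)\Big]=\exp\big((t\alpha+O(|t|\eta)+o(1))\mu\big).
\]
The product lies between $(1+t)^{Y_\alpha}$ and $(1+t)^{Y_{\alpha(1+\eta)}}$, and $\eta$ is arbitrary. So for all real $r$,
\[
\mu^{-1}\log\E[\1_{\cE\cap\cT}e^{rY_\alpha}]=\alpha(e^r-1)+o(1).
\]
The G\"artner--Ellis theorem, applied along any sequence in which $\delta\to0$ and $n\to\infty$ fast enough, completes the proof.
\end{proof}

\subsection{Estimates on the irregular windows}\label{irr}

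\begin{proof}[Proof of Lemma \ref{C}]
Call a window \emph{irregular} if it is within $2\Lambda$ of $\{0,\pi m\}$, or if it contains a point with $N_F>M^2$, or a point with
\begin{equation}\label{irreg}
|F(x)|\le\Lambda\delta,\qquad|c'(x)|\le2\kappa_1 .
\end{equation}
Put $k=2K\delta m/(\beta\log(1/\delta))$. We claim that, with probability $1-e^{-K\delta m}$, at most $Ck$ windows are irregular.

The samples of $F$ on $\pi\Z/2$ in one period form a sub-Gaussian vector with bounded constant. By a union bound over a net of $k$-sparse unit vectors, with probability $1-e^{-2K\delta m}$ the $k$ largest samples have squared sum at most $C\delta m$. All other samples are then below $M/10$, and $N_F>M^2$ in at most $k$ windows.

It remains to bound the probability that \eqref{irreg} and $N_F\le M^2$ hold at $k$ points of $[2\Lambda,\pi m-2\Lambda]$ that are $2C_0$-separated, with $C_0$ as in \eqref{ingham}. Each such point can be moved by $\delta$ at the cost of doubling the bounds in \eqref{irreg}. By Fubini's theorem, Esseen's inequality and \eqref{char}, the probability is at most
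\[
(C\Lambda^2\delta\kappa_1)^k\int_{x_1<\dots<x_k}\int_{|u_p|\le1/\delta}\int_{|v_p|\le1/\kappa_1}e^{-\|y\|^2/C}\,dv\,du\,dx .
\]
Here the $x_p$ are $C_0$-separated, $u_p\in\mathbb C$, $v_p\in\R$, and $y$ is the signal with parameters $(x_p,u_p,iv_p)$. As before, up to an error $\delta^k$, we may restrict to a resonant family. For given $(U_p)$, Lemma \ref{cover} produces at most $\delta^{-O(\beta)k}\prod L_p^3$ classes.

Fix a class and a member with set of points $S^0$. For given $x$, \eqref{ingham} bounds the volume in $(u,v)$ by $\delta^{-O(\beta)k}$. The data confine each $x_p$ to an interval of length at most $m/k$, and of length at most $1/L_p$ if $p$ has level $T+1$. For the points of level at most $T$, \eqref{started} and \eqref{vdm} give
\[
\sum|u_p|^2\min(1,\dist(x_p,S^0))^2\lesssim k\kappa_1^{-2}.
\]
So all but $\delta^{1/2}k$ of those with $L_p>1$ are within $1/L_p$ of $S^0$. This matching preserves order, so it has at most $C^k$ possibilities. The volume in $x$ is thus at most $\delta^{-O(\beta)k}\prod_{L_p=1}(m/k)\prod_{L_p>1}L_p^{-1}$.

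Altogether each point costs $\lesssim\delta\kappa_1\max(m/k,L_p^2)\lesssim\kappa_1$. The exponents lost here do not depend on $C_*$, provided $\kappa_1\ge\delta^{1/10}$. For $C_*$ large the probability is at most $\delta^{\beta k}=e^{-2K\delta m}$. This proves the claim.

At any point of a regular window, $|F|\ge\delta$ or $|F'|\ge\delta$. Apply \eqref{jensen} to $F$ from a regular window adjacent to each run of irregular ones, and to $c$ at the sites. It shows that the irregular windows and their neighbors carry $o(k\log(1/\delta))=o(\mu)$ roots in the strip, and $o(\mu)$ sites.

Over the other windows, a root $w$ in the strip has $|F(\re w)|\le CM\delta$, and hence $|c'(\re w)|>2\kappa_1$. So there is a site at distance $\lesssim\delta$, and linearization, with error $\lesssim\delta^2$, shows that it is counted by $Y_{1+\eta}$. Conversely, by Rouch\'e's theorem, a site counted by $Y_{1-\eta}$ has a root of the strip at distance $\lesssim\delta$. Both maps are injective, since $F$ and $c$ are univalent within $\kappa_1/(CM)$ of such a site.
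\end{proof}

\subsection{Estimates on the zero-free event}\label{hole}

\begin{proof}[Proof of Lemma \ref{D}]
Restrict the law of $\xi$ to $|\xi|\le\log(1/\delta)$ and reweight it to be centered. The new law has density at most $1+\delta^{100}$ with respect to the old one, so it suffices to treat it, rescaled to variance one. All previous estimates are uniform over these laws.

\emph{Step 1: the sites.} For a cosine polynomial $c^0$, call $x$ a \emph{tangency} if $|c^0(x)|\le\Lambda\delta$ and $|(c^0)'(x)|\le2\kappa_0$. Call $x$ \emph{exceptional} if one of the following holds:
\begin{enumerate}
\item[(E1)] $\dist(x,\{0,\pi m\})\le2\Lambda$, or $N_{c^0}(x)\ge M^2$;
\item[(E2)] $|(c^0)^{(i)}(x)|\le\delta^{1/20}$ for all $i\le i_0$;
\item[(E3)] within $\Lambda^2$ of $x$ there are $i_0$ tangencies that are $\delta^\theta$-separated.
\end{enumerate}
With probability tending to one, $c$ has the following property.
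\begin{enumerate}
\item[(T2)] At most $\delta^{30}m$ windows contain an exceptional point, and at most $\delta^{1-3\gamma}m$ contain a tangency.
\end{enumerate}
It suffices to check one window for $G$. Outside an event of probability $\delta^{100}$, we have $N_G<M^2$ throughout its $2\Lambda^2$-neighborhood. A grid of mesh $\delta^{1/20}$ then bounds the probability of (E2) by $\delta^{49}$. A tangency forces $|G|\le CM\kappa_0^2$ and $|G'|\le CM\kappa_0$ at a point of a grid of mesh $\kappa_0$. This has probability at most $CM^2\kappa_0^2$. By \eqref{vdm0}, the values of $G$ at $i_0$ points that are $\delta^\theta/2$-separated have density at most $C\delta^{-\theta i_0^2}$. So (E3) has probability at most $C(\Lambda^2M\kappa_0)^{i_0}\delta^{-\theta i_0^2}$.

We also note that
\begin{equation}\label{harnack}
\text{if $x$ is not exceptional and $|c^0(x)|\le\delta^{1/3}$, then $c^0$ has a zero within $\delta^{10\theta}$ of $x$.}
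\end{equation}
Otherwise Harnack's inequality for $\log(CM/|c^0|)$ gives $|c^0|\le CM\delta^{1/9}$ on the disc of half that radius, and Cauchy's estimates give (E2).

Let $\cE$ consist of the good environments with $\sup_\R|c|\le M$ that are within Hamming distance $\delta^{101}m$ of an environment whose cosine part $c^0$ satisfies (T1) and (T2). Let $\Psi_i$ be the indicator that the part of $s$ indexed by $I_i$ is bounded by $M/(J+1)$. By Lemma \ref{bounded}, the bound on $c$ has probability at least $\exp(-\delta^{300}m)$, and $\E_\eps\Psi\ge\exp(-\delta^{300}m)$. The other requirements fail with probability at most $\exp(-\delta^{203}m)$. Hence $\E[\1_\cE\Psi]\ge2e^{-k_1}$.

Take a maximal $\delta^\theta$-separated set of non-exceptional tangencies of $c^0$. Each of its chains has fewer than $i_0$ points. Put $r_i=\delta^{\theta(4i_0)^{-i}}$. For each chain choose $i<i_0^2$ such that no distance in it lies in $(r_i,r_{i+1}]$. Being within $r_i$ is then an equivalence relation on the chain. Make one point of each equivalence class a degenerate site, with $\omega_p=M^2r_i$. The simple sites are the real zeros of $c^0$ with slope at least $\kappa_0$ that lie within $1$ of a non-exceptional point, but not within $2\delta^{10\theta}$ of a degenerate site. By \eqref{jensen}, \eqref{harnack}, (T1) and (T2), this is a system of sites, and $\mu_*\le(1+o(1))\mu$.

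Take $t=-1$ and $\alpha=1+\eta$. Call a site \emph{occupied} if $\psi_p=1$, and put $F^0=c^0+is$. If $\Psi=1$ and $x$ is a non-exceptional point with no occupied site within distance $1$, then
\begin{equation}\label{margin}
|F^0(x+iy)|>\delta^{1+\gamma}\qquad\text{for }|y|\le(1+\eta/2)\delta/2 .
\end{equation}
Indeed, otherwise $|F^0(x)|\le CM\delta$. Then $x$ is not within $3r_i$ of a degenerate site, as that site would be occupied. So $x$ is not a tangency, and there is a simple site $x_p$ within $CM\delta/\kappa_0$. Linearizing at $x_p$, with error $CM^3\delta^{1+2\gamma}$, gives
\[
|s|\kappa_p\le|y|(\kappa_p^2+s'^2)+2\delta^{1+\gamma}(\kappa_p^2+s'^2)^{1/2}\le\alpha\kappa_pw_p(s').
\]
So $x_p$ is occupied, a contradiction.

\emph{Step 2: few defects.} By Lemma \ref{gen}, there is $z\in[1-2\delta^{60},1-\delta^{60}]$ with $Z(z)\ge e^{-Mk_1}$. Here $Q(z)\ge0$, so $\nu=\1_{\cE\cap\cT}\Psi Q(z)\,\PP$ is a positive measure. Put $l=\delta^{29}m$ and $z'=1-\delta^{30}$. Passing from $z$ to $z'$ multiplies each factor of $Q$ by at least $1-\delta^{30}$, and each occupied factor by at least $e^2$. The upper bound on $Z(z')$ thus gives
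\[
\nu(\text{more than $l$ sites are occupied})\le e^{-l}.
\]

Divide $[0,\pi m]$ into an even number of \emph{blocks} of equal length $\Lambda'\in[\Lambda,2\Lambda]$. (For even $n$, take an odd number, and make the function $P$ below antiperiodic.) A block is \emph{low} if it contains a non-exceptional point with $|F^0|\le\delta^{1/3}$. We claim that
\begin{equation}\label{runs}
\nu(\text{more than $l$ blocks lie in runs of at least $J$ low blocks})\le e^{-l}.
\end{equation}
By \eqref{harnack} and \eqref{jensen}, a low block forces $|s|\le\delta^\theta$ at one of at most $\Lambda^2$ points, which are real parts of zeros of $c^0$. On the event in \eqref{runs}, choose $l/(2J)$ disjoint runs of $J$ low blocks and keep every third interior block. This gives between $l/8$ and $l$ such points $x_i$, which are $\Lambda$-separated. Given the environment, they can be chosen in at most $\delta^{-O(\beta)l}$ ways.

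Let $\Phi=\prod\phi(s(x_i)/\delta^\theta)$, with $\phi$ as in Lemma \ref{ball}. It is a mixture, of mass at most $2^l$, of characters allowed in Lemma \ref{A}. To bound $\int\Phi\,d\nu$, replace $\1_\cT Q$ by $Q_<$ using Lemma \ref{gen}. The terms of degree below $\sqrt\beta\,l$ are pointwise at most $\delta^{-O(\sqrt\beta)l}$ in total, while $\E_\eps\Phi\le\delta^{\theta l/9}$. The other terms contribute at most $C^l\delta^{\gamma\sqrt\beta l/200}$ by Lemma \ref{A}. For small $\beta$ both bounds beat $\delta^{-O(\beta)l}$, and \eqref{runs} follows.

Remove these two events and the one excluded in Lemma \ref{counter}. The remaining part $\mathcal A$ of $\cE\cap\cT\cap\{\Psi=1\}$ has $\nu(\mathcal A)\ge\frac12e^{-Mk_1}$. On $\mathcal A$ we have $Q(z)\le\exp(z\sum q_p+o(\mu))\le e^{(1+O(\eta))\mu}$. Therefore
\begin{equation}\label{near}
\PP(\mathcal A)\ge e^{-(1+O(\eta))\mu}.
\end{equation}

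\emph{Step 3: removing the defects.} We use discrepancy twice, as in \cite{BBMST}. Fix an outcome in $\mathcal A$, so that $|F|\le2M$ on $\R$. Call a block \emph{bad} if it contains an exceptional point, or is within $1$ of an occupied site, or if $|c-c^0|>\delta^2$ somewhere in its complex $1$-neighborhood. There are at most $Cl$ bad blocks. Mark each maximal run of bad or low blocks that contains a bad block. At most $Cl$ blocks are marked. Call their endpoints \emph{nodes}.

Fix a smooth even $\varphi$ with $\1_{[-1/2,1/2]}\le\varphi\le\1_{(-1,1)}$, and put
\[
P(x)=\sum_{\text{nodes }r\Lambda'}\pm\lambda_r\varphi(x/\Lambda'-r),\qquad|\lambda_r-10Mi^r|\le M .
\]
Take $\lambda_r=10Mi^r$ at $0$ and $\pi m$, and extend $P$ to be $2\pi m$-periodic with $P(-x)=\overline{P(x)}$. On a block with two nodes, $|P|\ge8M$ whatever the signs.

A block with exactly one node is neither bad nor low, so $|F|\ge\delta^{1/3}/2$ there. Each node borders at most one such block. Take a grid of mesh $\delta^{3/4}$ in it. At a grid point, $|F\pm\lambda_r\varphi|\le M^2\delta^{3/4}$ is possible only if $\varphi\ge\delta^{1/3}/(50M)$, and then only for $\lambda_r$ in a set of area $\lesssim\delta^{5/6}$. There are $\lesssim\delta^{-3/4}$ grid points, so some $\lambda_r$ avoids all these sets. Thus, for all signs, $|F+P|\ge\delta^{3/4}$ on every block with a node. On the other blocks $P=0$ and \eqref{margin} applies.

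Since $P$ varies on the scale $\Lambda$, its de la Vall\'ee Poussin mean $\tilde P=(2m)^{-1/2}\sum_{|j|\le m}g_je^{ijx/m}$ is within $\delta^{10}$ of $P$ in $C^1$. The $g_j$ are real, and each node contributes at most $CM\Lambda/\sqrt m$ to each of them. By \eqref{spencer}, we can choose the signs so that $|g_j|\le\delta^{13}$. Bernstein's inequality gives
\begin{equation}\label{clean}
|F+\tilde P|\ge\delta^{1+\gamma}/2\qquad\text{for }|\operatorname{Im}w|\le(1+\eta/2)\delta/2 .
\end{equation}

Let $\xi_j^\pm$ be new independent variables with the law of $\xi$ conditioned on $\pm\xi\in[d_0,1/d_0]$. For a suitable sign,
\[
(1-\delta^{12})\xi_j+g_j=\xi_j+p_j(\xi_j^\pm-\xi_j),\qquad0\le p_j\le C\delta^{12}.
\]
By Lemma \ref{round}, we can replace at most $C\delta^{12}n$ of the $\xi_j$ by $\xi_j^\pm$ so that the new polynomial is uniformly within $\delta^5$ of $F+\tilde P$. By \eqref{clean}, it has no root in the annulus.

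There are $e^{o(\mu)}$ replacement patterns. For each fixed pattern, the new coefficients have density at most $e^{o(\mu)}$ with respect to the iid law. Hence $\PP(\mathcal A)\le e^{o(\mu)}\PP(R_n(\delta)=0)$, and \eqref{near} completes the proof.
\end{proof}

\subsection{Coefficients that are not sub-Gaussian}\label{heavy}

\begin{proof}[Proof of Theorem \ref{main}(3)]
There are $t_i\to\infty$ with $t_i^{-2}\log\PP(|\xi|>t_i)\to0$. Given $\epsilon>0$, choose a bounded centered law with density at most $1+\epsilon$ with respect to that of $\xi$. By Lemma \ref{bounded}, for some $K$ and all large $n$, with probability at least $e^{-2\epsilon n}$ we have $|W_n-\xi_0|\le K\sqrt n$ on the unit circle. Then $|W_n-\xi_0|\le Ke^\delta\sqrt n$ on the annulus. For $n=\lfloor(t_i/Ke^\delta)^2\rfloor$, the independent event $|\xi_0|>t_i$ makes the annulus free of roots. The upper limit is therefore at least $-2\epsilon$.
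\end{proof}

\appendix
\section{Arithmetic properties}\label{arith}

We begin with some standard facts about signals. The large sieve inequality gives
\begin{equation}\label{sieve}
|y|^2\le C\Lambda\sum(|u_p|^2+|v_p|^2).
\end{equation}
By Taylor expansion, moving the $x_p$ by complex amounts $|a_p|\le1$ changes $y$ by a vector satisfying \eqref{sieve} with the extra weights $|a_p|^2$. In particular, for $k\ge\delta^{31}m$, the signals of order $k$ have a $\delta\sqrt k$-net of size $\delta^{-O(k)}$.

Fix a smooth $\chi_0$ with $\1_{[1/4,3/4]}\le\chi_0\le\1_{(0,1)}$, and put $|y|_\ell^2=\sum_j\chi_0(j/\ell)y_j^2$. Suppose that $y=\sum f_r$, where the sets of points of the $f_r$ are at mutual distances at least $C^{-1}\Lambda m/\ell$, and $\delta^{30}m\le\ell\le m$. Poisson summation gives
\begin{equation}\label{orth}
|y|_\ell^2=\sum_r|f_r|_\ell^2+O\Big(\delta^{100}\sum(|u_p|^2+|v_p|^2)\Big).
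\end{equation}
With the same error, $|y|_m^2=\frac12\int\chi_0(\tau)|\sum(u_p+v_p\tau)e^{i\tau x_p}|^2d\tau$. For a bounded number of points, apply $\prod_{q\ne p}(\partial_\tau-ix_q)$ and integrate against a bump function times $e^{-i\tau x_p}$. This yields
\begin{equation}\label{vdm0}
|u_p|\prod_{q\ne p}\min(1,|x_p-x_q|)\le C\Big\|\sum_qu_qe^{i\tau x_q}\Big\|_{L^2[1/4,3/4]}.
\end{equation}
Hence a signal of bounded order satisfies
\begin{equation}\label{vdm}
|u_p|\prod_{q\ne p}\min(1,|x_p-x_q|)\le C\big(|y|_m+|v|+\delta^{50}|u|\big).
\end{equation}
The same integral shows that there is an absolute $C_0$ such that, for signals of any order with $C_0$-separated points,
\begin{equation}\label{ingham}
\sum(|u_p|^2+|v_p|^2)\le C|y|^2 .
\end{equation}

Tur\'an's first main theorem \cite{Tu} states that if $g(\nu)=\sum_{r\le N}a_rz_r^\nu$ and $|z_r|=1$, then $|g(0)|\le(2e(D+N)/N)^N\max_{D<\nu\le D+N}|g(\nu)|$. Apply it along progressions that lead from $j$ into $[\ell/4,3\ell/4]$, and average over their steps in $[\ell/(16N),\ell/(8N)]$. The terms with $v_p$ are limits of differences of exponentials. Since $\Lambda^J=\delta^{-\beta}$, every signal $f$ of order $2J$ satisfies
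\begin{equation}\label{turan}
\max_{j\le\Lambda\ell}f_j^2\lesssim|f|_\ell^2/\ell,\qquad|f|\le C|f|_m .
\end{equation}
Finally, $|\E e^{it\xi}|^2=\E\cos(2td_1)$ gives
\begin{equation}\label{char}
\prod_{j\in I}|\E e^{iy_j\xi}|\le e^{-\|y\|_I^2/C}.
\end{equation}

\begin{lemma}\label{good}
There is a partition $I_0,\dots,I_J$ of $\{1,\dots,m\}$ such that $\|y\|^2\lesssim k+\|y\|_{I_i}^2$ for all $i$ and all signals of order $k\ge\delta^{30}m$. For this partition the environment is good with probability at least $1-\exp(-\delta^{-2\beta}k_1)$.
\end{lemma}

\begin{proof}
A sum $X$ of independent variables in $[0,3]$ satisfies $\PP(X\le\frac12\E X-Cr)\le e^{-r}$. Use this with $r=\delta^{-3\beta}k$ for each $k$ and each point of the net. Applied to a uniformly random partition, it gives the first claim. Applied to the $d_j$, discarding those outside $[d_0,1/d_0]$, it gives (G1). By the exponential Markov inequality and Hoeffding's inequality, (G2) fails with probability at most $e^{-\delta^{1/2}m/C}$.
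\end{proof}

A family of signals of order $k$ is \emph{resonant} if, for some $y_0\in\R^m$ and $d\in[d_0,1/d_0]$, all its members satisfy $\dist(y,y_0+\frac\pi d\Z^m)^2\lesssim k$.

\begin{remark}\label{fubini}
By Markov's inequality, a signal with $\|y-y_0\|^2\lesssim k$ satisfies this condition for $d=d_1$ with probability at least $1/C$. By Fubini's theorem, a bound on the measure of each resonant family therefore bounds that of $\{\|y-y_0\|^2\lesssim k\}$, up to a factor $C$. This reduction is as in \cite{RV}.
\end{remark}

From now on $\delta^{30}m\le k\le\delta^{9/10}m$. The next lemma combines Maurey's sampling argument \cite{Pi} with rounding.

\begin{lemma}\label{maurey}
Fix $y^*$ and $\ell\le m$. Suppose that each member of a resonant family has the form $y^*+\sum f_r$, where the $f_r$ have order $2J$, together form a signal of order $2k$, and satisfy $\sum_r\max_{j\le\ell}(f_r)_j^2\le C\delta^{2\beta}$. Then the family splits into at most $2^k$ parts, in each of which $\sum_{j\le\ell}(y_j-y_j')^2\lesssim k$. The exponent depends only on that in the resonance condition.
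\end{lemma}

\begin{proof}
Work in $\R^\ell$. Keep each $f_r$ independently with probability $\delta^\beta$, and let $\tilde y=y^*+\delta^{-\beta}\sum_{\rm kept}f_r$. Each coordinate of $\tilde y-y$ is a centered sum with variance at most $C\delta^\beta$, whose summands tend to zero uniformly as $n\to\infty$. By Bernstein's and Markov's inequalities, some outcome keeps total order at most $8\delta^\beta k$, and the coordinates of $\tilde y-y$ exceeding $d_0/4$ in modulus have squared sum at most $k$.

Replace the kept sum by a point of the net for that order, which has size at most $2^k$, and call the result $\hat y$. Let $a$ and $\hat a$ be the points of $y_0+\frac\pi d\Z^\ell$ nearest to $y$ and $\hat y$. Then $a-\hat y=r+r'$, with $|r_j|\le d_0/4$ and $|r'|^2\lesssim k$. If $|r_j'|\le d_0$, then $\hat a_j=a_j$. Otherwise $|\hat a_j-a_j|\le3|r_j'|$. So $|y-\hat a|^2\lesssim k$, and $\hat a$ takes at most $2^k$ values.
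\end{proof}

We now read a resonant signal on longer and longer initial segments, each of which almost determines the next. This follows the idea of the Erd\H os--Kahane argument for Bernoulli convolutions \cite{Er,Kah}.

Consider signals with $k$ points $x_1<\dots<x_k$, at most $\Lambda$ per window, and $|v_p|\le\delta^{-1/10}$. Let $C_1$ be a large absolute constant, and let $T$ be the largest integer with $m\Lambda^{-T}\ge\delta^{-C_1\beta}k$. Put $b_\tau=\Lambda^{T-\tau}$ and $\ell_\tau=m/b_\tau$ for $0\le\tau\le T$, and $b_{T+1}=1$. The \emph{level} $\tau_p$ of a point is the least $\tau\le T$ for which its $\Lambda b_\tau$-chain has at most $J$ points, or $T+1$ if there is none. Let $U_p$ be the least power of two that is at least $\max(1,|u_p|)$. Put $\rho=\sqrt{m/k}$ and $L_p=\max(1,U_p/\rho)$.

The \emph{coarse data} record, for each $p$, the numbers $\tau_p,U_p$ and the cell of the grid $b_{\tau_p}\Z$ containing $x_p$. The \emph{data} record in addition a subinterval of length $\delta^\beta b_{\tau_p}/L_p$ containing $x_p$, and a cell of side $\delta^\beta\rho$ containing $u_p$. Given the coarse data, each point has $\lesssim L_p^3$ choices, and $\lesssim L_p^2$ choices if $u_p$ lies on a fixed line.

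\begin{lemma}\label{cover}
There are at most $\delta^{-O(\beta)k}$ coarse data. The members of a resonant family with given data split into at most $C^k$ \emph{classes}, in each of which $|y-y'|^2\lesssim k$. Moreover, within a class, the terms of $y-y'$ of level at most $T$ group into signals $f_r$ of order $2J$, at mutual distances at least $\Lambda/(2J)$, with
\begin{equation}\label{started}
\sum_r|f_r|_m^2\lesssim k .
\end{equation}
\end{lemma}

\begin{proof}
The points of level greater than $\tau$ can be divided into at most $k/J$ groups of diameter at most $2J\Lambda b_\tau$. Reveal, for $\tau=0,\dots,T$, the $b_\tau$-cell of the first point of each group. At $\tau=0$ there are $\lesssim k$ cells in all. At each later level, the groups of the previous level leave at most $C\Lambda^2k$ cells. So the number of possibilities is at most $\delta^{-O(\beta)k}(C\Lambda^2)^{Tk/J}=\delta^{-O(\beta)k}$, because $\Lambda^T\le\delta^{-30}$. The cells of all $k$ points then form a multiset in a known set of size $\lesssim k$. The levels and the $U_p$ have at most $M^k$ possibilities. This proves the first claim.

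We show by induction on $\tau$ that $2^{(\tau+1)k}$ parts suffice to have $\sum_{j\le\ell_\tau}(y_j-y'_j)^2\lesssim k$ in each. If $\tau_p\ge\tau$, the data ensure that the $p$th terms of $y$ and $y'$ differ by at most $C\delta^\beta/\sqrt k$ on $[1,\ell_\tau]$. So Lemma \ref{maurey} gives the case $\tau=0$.

Now let $y,y^*$ lie in one part at stage $\tau$. Split the points of level at most $\tau$ of both signals into $\Lambda b_\tau/(2J)$-chains, and let $f_r$ be the corresponding pieces of $y-y^*$. Each has at most $2J$ points, since otherwise $J+1$ of these points from one signal would lie within $\Lambda b_\tau$. Points of higher level move by at most $b_\tau$ between the two signals, so they are at distance at least $(\Lambda-1)b_\tau$ from every $f_r$. Hence \eqref{orth} gives $\sum_r|f_r|_{\ell_\tau}^2\lesssim k$. For $\tau=T$ this is \eqref{started}. For $\tau<T$, \eqref{turan} gives
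\[
\sum_r\max_{j\le\ell_{\tau+1}}(f_r)_j^2\le\delta^{-O(\beta)}k/\ell_0\le\delta^{2\beta},
\]
by the choice of $C_1$. The terms of level greater than $\tau$ are controlled on $[1,\ell_{\tau+1}]$ by the data. Lemma \ref{maurey} completes the step, with the same exponent as before.
\end{proof}

Let $\phi(x)=2(\sin(x/2)/(x/2))^2$. Then $\phi\ge\1_{[-1,1]}$, and $\phi$ is a mixture, of mass $2$, of characters with frequencies in $[-1,1]$.

\begin{lemma}\label{ball}
Let $x_1,\dots,x_k\in[\Lambda,\pi m-\Lambda]$ be $\Lambda$-separated, with $k\ge k_1$, and let $\delta^{1/3}\le r\le1$. For a good environment,
\[
\E_\eps\prod_p\phi(s(x_p)/r)\le\delta^{-O(\beta)k}r^k .
\]
The same bound holds for $c$, conditionally on the coefficients outside $\pm I_0$.
\end{lemma}

\begin{proof}
The expectation is at most $(Cr)^k$ times the integral over $|u_p|\le1/r$ of the modulus of a characteristic function. By (G1), or by \eqref{char} and Lemma \ref{good}, this modulus is at most $\delta^k$ unless the associated signal has $\|y\|^2\lesssim k$. Apply Remark \ref{fubini}, and then Lemma \ref{maurey} with $y^*=0$ and single terms as pieces. This is allowed because $k/(mr^2)\le\delta^{1/5}$. By \eqref{ingham}, each part has volume at most $\delta^{-O(\beta)k}$.
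\end{proof}

\section{Discrepancy estimates}\label{disc}

Spencer's theorem \cite{Sp}, see also \cite[Corollary 4.2]{BBMST}, states that for $l\le N$ and any $N\times l$ matrix $A$ with entries in $[-1,1]$,
\begin{equation}\label{spencer}
\min_{\eps\in\{\pm1\}^l}\|A\eps\|_\infty\le C\sqrt{l\log(2N/l)} .
\end{equation}
Below, $\|\cdot\|_\infty$ is the maximum on the unit circle. For degree less than $n$, it is comparable to the maximum of the real and imaginary parts at $20n$ equally spaced points. The first lemma is the usual dyadic rounding, which also appears in this form in \cite{OA}.

\begin{lemma}\label{round}
Let $|a_j|\le1$ and $p_j\in[0,1]$, with $\sum_{j<n}p_j\le pn$ and $p\le1$. There are $\tau_j\in\{0,1\}$ with $\sum\tau_j\le pn$ and $\|\sum(\tau_j-p_j)a_jz^j\|_\infty\le1+C\sqrt{pn\log(2/p)}$.
\end{lemma}

\begin{proof}
Round the $p_j$ down to $\lceil\log_2n\rceil$ binary digits. Then remove the digits one at a time, starting from the last. At digit $r$, at most $\min(n,2^rpn)$ coordinates change by $\pm2^{-r}$. Choose these signs by \eqref{spencer}, and reverse them all if their sum is positive. Summing the errors over $r$ gives the bound.
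\end{proof}

\begin{lemma}\label{bounded}
Let $X_0,\dots,X_{n-1}$ be independent and centered, with $|X_j|\le1$. For $K\ge C$ and $n\ge n_0(K)$,
\[
\PP\Big(\Big\|\sum X_jz^j\Big\|_\infty\le CK\sqrt n\Big)\ge\exp\big(-e^{-K^2/C}n\big).
\]
\end{lemma}

\begin{proof}
First let $X_j=a_j\eps_j$ with fair signs. We use Spencer's entropy method. Round the grid values to the nearest multiple of $K\sqrt n$. By Hoeffding's inequality the result has entropy at most $hn$, where $h=e^{-K^2/C}$. So it is constant on a set $\mathcal B$ of probability at least $e^{-hn}$.

With probability at least $\frac12$, the vector $\eps$ is within Hamming distance $D=C\sqrt{n(hn+1)}$ of some $b\in\mathcal B$ and of some $b'\in-\mathcal B$. The polynomial of $(b+b')/2$ is bounded by $CK\sqrt n$. Filling its zero coordinates with signs by \eqref{spencer} preserves such a bound. Thus half of the cube is within distance $2D$ of the desired event. Its probability is therefore at least $\exp(-h^{1/3}n-n^{2/3})$ for large $n$, uniformly in $K\ge C$.

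In general, a centered law is a mixture of centered two-point laws. So we may assume $X_j=a_j(\tau_j-p_j)$, with $|a_j|\le2$ and $\tau_j$ Bernoulli with mean $p_j$. Generate $\tau_j$ by rounding $p_j$ without bias to $\lceil\log_2n\rceil$ digits and then removing the digits with fair signs. Digit $r$ adds $2^{-r}$ times a polynomial of the first kind. Apply the first case to it with $Kr$ in place of $K$, and multiply the conditional probabilities.
\end{proof}

\end{document}
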